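# The optimal convergence factor of the tridiagonal QR algorithm with local shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a shift strategy for the symmetric tridiagonal QR algorithm *local* if each shift is a real number determined by trailing submatrices, of a fixed order, of the iterates computed so far. We construct a local strategy for which, in exact arithmetic and for every unreduced matrix, the last subdiagonal element satisfies \(\beta_{n-1}^{(k)}\le 2^{9-k}\beta_{n-1}^{(0)}\) and converges at least cubically. The factor \(1/2\) is optimal: no local strategy achieves a smaller one uniformly in the order of the matrix. It improves the factor \(0.830\ldots\) that follows from Wang's analysis of the Wilkinson and mixed shifts. We also show that the uniform factor of Wilkinson's shift lies between \(2/3\) and \(0.813\), and that none of Wang's mixed shifts attains \(1/2\).

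*AMS classification:* 65F15; 15A18

*Keywords:* QR algorithm; Shift strategy; Worst-case convergence; Moment problem

## 1. Introduction

Let \(T\) be a real symmetric tridiagonal matrix of order \(n\ge3\), with diagonal elements \(\alpha_1,\dots,\alpha_n\) and positive subdiagonal elements \(\beta_1,\dots,\beta_{n-1}\). Every matrix called \(T\) below is of this kind, and all arithmetic is exact. One QR step with a real shift \(\lambda\) is

\[
T-\lambda I=QR,\qquad \hat T:=Q^TTQ=RQ+\lambda I, \tag{1.1}
\]

where \(Q\) is orthogonal and \(R\) is upper triangular with diagonal elements \(\rho_j\ge0\). If \(\sigma_j\) denotes the subdiagonal elements of \(Q\), then

\[
\beta_j=\sigma_j\rho_j,\qquad \hat\beta_j=\sigma_j\rho_{j+1}. \tag{1.2}
\]

Starting from \(T^{(0)}:=T\), shifts \(\lambda_0,\lambda_1,\dots\) produce iterates \(T^{(1)},T^{(2)},\dots\). If \(\lambda_k\) is an eigenvalue, then \(\beta_{n-1}^{(k+1)}=0\) and the iteration stops. Our estimates refer to the iterates up to that point.

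The *convergence factor* of a shift strategy is the infimum of the numbers \(\gamma>0\) for which there is a constant \(C\) such that

\[
\beta_{n-1}^{(k)}\le C\gamma^k\beta_{n-1}^{(0)}\qquad\text{for all } n,\ T,\ k. \tag{1.3}
\]

A strategy is *\(m\)-local* if \(\lambda_k\) is a function of \(n\), \(k\) and the trailing \(m\times m\) submatrices of \(T^{(0)},\dots,T^{(k)}\). No continuity is required. It is *local* if it is \(m\)-local for some \(m\). The following familiar strategies are local.

(1) *Rayleigh shift (R-shift)* [11]. Here \(\lambda=\alpha_n\).

- The element \(\beta_{n-1}^{(k)}\) never increases, but it need not tend to zero.
- When it tends to zero, it does so cubically.

(2) *Wilkinson shift (W-shift)* [14]. Here \(\lambda\) satisfies

\[
(\alpha_{n-1}-\lambda)(\alpha_n-\lambda)=\beta_{n-1}^2,\qquad |\alpha_n-\lambda|\le\beta_{n-1}. \tag{1.4}
\]

- Convergence is global.
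- It is at least quadratic, and for some matrices only quadratic [9].

(3) *Mixed shift with parameter \(\theta>0\)* [5,13]. The R-shift is used if \(\theta\beta_{n-2}\ge\beta_{n-1}\), and the W-shift otherwise.

- Convergence is global and at least cubic.
- A geometric majorant for \(\beta_{n-1}^{(k)}\) is known when \(\theta<3\sqrt3/2\).

Wilkinson [14] established global convergence for his shift. Dekker and Traub [3] and Hoffmann and Parlett [4] made the result quantitative, with the factor \(2^{-1/6}=0.890\ldots\). Wang [13] proved the two-step estimate \(\beta_{n-1}^{(k+2)}<\sqrt{0.675}\,\beta_{n-1}^{(k)}\). He also showed that a W-step multiplies \(\beta_{n-2}\beta_{n-1}^2\) by less than \(32/(25\sqrt5)\). This gives the factor \((32/(25\sqrt5))^{1/3}=0.830\ldots\) for the W-shift and, through his Theorem 3.3, for mixed shifts with small \(\theta\). We know of no smaller published factor. Later work includes a finer description of the asymptotic order of the W-shift [1,9], and a degree-two strategy that decouples any normal Hessenberg matrix to tolerance \(\varepsilon\) in \(4\log_2(1/\varepsilon)\) iterations [2].

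This paper determines the smallest factor that a local strategy can have. We introduce a 2-local strategy, the *bisection shift*, which satisfies (1.3) with \(\gamma=1/2\) and \(C=2^9\), and which keeps the cubic rate of the mixed shifts (Theorem 3.1). Every local strategy has factor at least \(1/2\) (Theorem 3.2). In the worst case over all orders \(n\), the optimal number of local steps needed to reach \(\beta_{n-1}\le\varepsilon\|T\|\) is \((1+o(1))\log_2(1/\varepsilon)\) (Corollary 3.1). We also lower Wang's factor for the W-shift to \(0.813\) (Theorem 3.3). Finally, we show that the W-shift has factor at least \(2/3\) and every mixed shift at least \(0.505\) (Theorem 3.4), so a new strategy is needed to reach the optimum.

## 2. Basic relations

### 2.1. Inverse iteration

For \(v\ne0\), let \(a(v):=v^TTv/v^Tv\) and \(r(v):=\|(T-a(v)I)v\|/\|v\|\). For every real \(s\),

\[
\|(T-sI)v\|^2=\bigl((a(v)-s)^2+r(v)^2\bigr)\|v\|^2. \tag{2.1}
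\]

Transposing (1.1) gives \((T-\lambda I)Q=R^T\), and in particular

\[
(T-\lambda I)Qe_n=\rho_ne_n. \tag{2.2}
\]

Put \(U_k:=Q^{(0)}\cdots Q^{(k-1)}\), so that \(T^{(k)}=U_k^TTU_k\), and define

\[
u_0:=e_n,\qquad u_{k+1}:=(T-\lambda_kI)^{-1}u_k .
\]

By (2.2), \(U_ke_n=u_k/\|u_k\|\). Together with (1.2), this gives

\[
\beta_{n-1}^{(k)}=r(u_k),\qquad \beta_{n-1}^{(k+1)}\le\rho_n^{(k)}=\frac{\|u_k\|}{\|u_{k+1}\|}. \tag{2.3}
\]

### 2.2. Spectral measures

The spectral measure \(\nu\) of \(T\) is defined by \(\int f\,d\nu=e_n^Tf(T)e_n\). We use the following standard facts; see [6,11].

The map \(T\mapsto\nu\) is a bijection onto the probability measures with exactly \(n\) atoms. The moments of \(\nu\) through order \(2m-1\) determine the trailing \(m\times m\) submatrix of \(T\). By (2.2), the measure \(\hat\nu\) of \(\hat T\) satisfies

\[
(x-\lambda)^2\,\hat\nu=\rho_n^2\,\nu. \tag{2.4}
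\]

Let \(\mu\) be a positive measure with infinite support and finite moments. Write \(J_n(\mu)\) for the compression of multiplication by \(x\) to the polynomials of degree less than \(n\) in \(L^2(\mu)\). In the basis of orthonormal polynomials, ordered by decreasing degree, this matrix is tridiagonal with positive subdiagonal. Its spectral measure has the moments of \(\mu/\mu(\mathbb R)\) through order \(2n-1\).

### 2.3. Matrices with prescribed iterates

All our slowly converging examples come from one construction.

**Lemma 2.1.** *Let \(\mu_0,\dots,\mu_K\) be positive measures with infinite support and finite moments, and let \(\lambda_0,\dots,\lambda_{K-1}\) be real. Suppose that, for each \(k<K\), the moment sequences of \((x-\lambda_k)^2\mu_{k+1}\) and \(\mu_k\) are proportional. If \(n\ge m+K+1\), there is a matrix \(T\) of order \(n\) such that:*

(a) *no \(\lambda_k\) is an eigenvalue of \(T\), and \(\|T\|\le\|J_n(\mu_K)\|+1\);*

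(b) *with these shifts, the spectral measure of \(T^{(k)}\) has the moments of \(\mu_k/\mu_k(\mathbb R)\) through order \(2m\), for \(0\le k\le K\). In particular, the trailing \(m\times m\) submatrix of \(T^{(k)}\) is \(J_m(\mu_k)\).*

**Proof.** The determinant of \(J_n(\mu_K)-\lambda_kI\) is an affine function of the \((1,1)\) element. It is not identically zero, because two consecutive trailing principal minors of an unreduced tridiagonal matrix cannot both vanish. We may therefore change that element by less than 1 so that no \(\lambda_k\) is an eigenvalue. Let \(\nu_K\) be the spectral measure of the changed matrix. The change does not affect the moments through order \(2n-2\).

For \(k=K-1,\dots,0\), let \(\nu_k\) be \((x-\lambda_k)^2\nu_{k+1}\), normalized to have mass 1. These measures are supported on the same \(n\) points. By downward induction, \(\nu_k\) has the normalized moments of \(\mu_k\) through order \(2n-2-2(K-k)\ge2m\). Let \(T\) be the matrix with spectral measure \(\nu_0\). By (2.4), \(T^{(k)}\) has spectral measure \(\nu_k\). □

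## 3. Convergence of the QR iteration

### 3.1. With the bisection shift

The strategy carries an auxiliary vector, starting from \(y_0:=e_n\). At step \(k\), set

\[
\lambda_k:=a(y_k),\qquad h_k:=r(y_k),\qquad z_k:=h_k(T-\lambda_kI)^{-1}y_k,
\]

and perform the QR step with shift \(\lambda_k\). Let \(\epsilon_k:=1\) if \(y_k^Tz_k\ge0\), and \(\epsilon_k:=-1\) otherwise. Then set

\[
y_{k+1}:=\begin{cases}
z_k & \text{if } \|z_k\|\ge2\|y_k\|\quad\text{(a plain step)},\\
y_k+\epsilon_kz_k & \text{otherwise}\quad\text{(a cutting step)}.
\end{cases} \tag{3.1}
\]

Note that \(h_k>0\) unless \(\lambda_k\) is an eigenvalue. Until the first cutting step, the strategy coincides with the R-shift. Remark 3.1 shows that no additional factorization is needed.

Combinations of the current vector with its inverse iterate have been studied before, with gap-dependent estimates; see [7, §1.7]. Our choice is suggested by the Parlett–Kahan analysis of Rayleigh quotient iteration [11, §4.9]: when that iteration stalls at a bisector of two eigenvectors, \(y_k\pm z_k\) are multiples of those eigenvectors.

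For a plain step, put \(\ell_k(x):=h_k\). For a cutting step, put \(\ell_k(x):=x-\zeta_k\), where \(\zeta_k:=\lambda_k-\epsilon_kh_k\). With \(p_k:=\ell_0\cdots\ell_{k-1}\), we have

\[
y_k=p_k(T)u_k,\qquad z_k=h_kp_k(T)u_{k+1}. \tag{3.2}
\]

**Lemma 3.1.** *The bisection shift has the following properties.*

(a) *\(h_{k+1}\le h_k/2\) and \(\|y_k\|\le\|z_k\|\le\|y_{k+1}\|\).*

(b) *If \(i\le j\), then \(|\lambda_j-\lambda_i|+\frac43h_j\le\frac43h_i\).*

(c) *If \(i<j\) and step \(i\) is cutting, then \(|\lambda_j-\zeta_i|\ge\frac23h_i+\frac43h_j\).*

**Proof.** Fix \(k\), and put

\[
A:=\frac{\epsilon_k(T-\lambda_kI)}{h_k},\quad y:=\frac{y_k}{\|y_k\|},\quad z:=A^{-1}y,\quad
d:=\frac{\epsilon_k(\lambda_{k+1}-\lambda_k)}{h_k},\quad h:=\frac{h_{k+1}}{h_k}.
\]

Then \(y^TAy=0\), \(\|Ay\|=1\) and \(y^Tz\ge0\). Also \(1=(Ay)^Tz\le\|z\|\), which says that \(\|y_k\|\le\|z_k\|\).

In a plain step, \(\|Az\|=1\le\|z\|/2\). Thus \(d^2+h^2\le\frac14\) by (2.1). It follows that \(h\le\frac12\) and, by the Cauchy–Schwarz inequality, \(|d|+\frac43h\le\frac56\).

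In a cutting step, let \(w:=y+z\). Then \(\|w\|\ge\|z\|\) and \(Aw=Ay+y\), so \(\|Aw\|^2=2\) and \(w^TAw=2+y^Tz\). Hence

\[
\|(A-\tfrac12I)w\|^2=\tfrac14\|w\|^2-y^Tz\le\tfrac14\|w\|^2 .
\]

By (2.1), \((d-\frac12)^2+h^2\le\frac14\). Therefore \(h\le\frac12\) and \(|d-\frac12|+\frac43h\le\frac56\). The last inequality implies

\[
|d|+\tfrac43h\le\tfrac43,\qquad d+1\ge\tfrac23+\tfrac43h .
\]

This proves (a), and it proves (b) and (c) when \(j=i+1\). Summation gives (b) in general. Applying (b) to the indices \(i+1\) and \(j\) then gives (c). □

The residual of \(y_k\) is therefore at least halved at every step. We must transfer this decrease to the QR vector \(u_k\), with a constant independent of the degree of \(p_k\).

**Lemma 3.2.** *If \(\lambda_0,\dots,\lambda_k\) are not eigenvalues, then \(\|u_k\|\le250\,h_k\|u_{k+1}\|\).*

**Proof.** For each eigenvalue \(x\), write \(v(x)\) for the component of a vector \(v\) along a fixed unit eigenvector belonging to \(x\). For \(i<k\), define

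\[
L_i(t):=\begin{cases}h_i&\text{if step } i \text{ is plain},\\ |\lambda_k-\zeta_i|+t&\text{if step } i \text{ is cutting}.\end{cases}
\]

Write \(L_i:=L_i(h_k)\) and \(L:=\prod_{i<k}L_i\). By Lemma 3.1(b), \(L_i\le\frac73h_i\).

*A lower bound for \(\|u_{k+1}\|\).* Let \(\Psi(t):=t\prod_{i<k}L_i(t)\). Since \(y_k=(T-\lambda_kI)p_k(T)u_{k+1}\), we have

\[
|u_{k+1}(x)|\ge |y_k(x)|/\Psi(|x-\lambda_k|).
\]

The function \(\Psi^{-2}\) is decreasing and log-convex, hence convex, on \((0,\infty)\). With respect to the weights \(y_k(x)^2/\|y_k\|^2\), the mean of \(|x-\lambda_k|\) is at most \(h_k\). Jensen's inequality gives

\[
\|u_{k+1}\|\ge\frac{\|y_k\|}{\Psi(h_k)}=\frac{\|y_k\|}{h_kL}. \tag{3.3}
\]

*An upper bound for \(\|u_k\|\).* Fix an eigenvalue \(x\). Let \(j\) be the largest index in \(\{1,\dots,k\}\) with \(|x-\lambda_j|\le2h_j\), and let \(j:=0\) if there is none.

Suppose that \(i<j\) and step \(i\) is cutting. Put \(D:=|\lambda_j-\zeta_i|\). Parts (b), (c) and (a) of Lemma 3.1 give, in turn,

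\[
\frac{L_i}{|x-\zeta_i|}\le\frac{D+\frac43h_j}{D-2h_j}\le\frac{h_i+4h_j}{h_i-h_j}\le\frac{2^{j-i}+4}{2^{j-i}-1}.
\]

Here \(D-2h_j\ge\frac23(h_i-h_j)>0\). For a plain step, \(L_i/|\ell_i(x)|=1\). By (A.1) in Appendix A,

\[
\prod_{i<j}L_i\le50\,|p_j(x)|. \tag{3.4}
\]

If \(j=k\), it follows that \(L|u_k(x)|\le50|y_k(x)|\).

If \(j<k\), then \(|x-\lambda_{j+1}|>2h_{j+1}\). For \(j<i<k\), Lemma 3.1 therefore gives

\[
|x-\lambda_i|\ge\tfrac23h_{j+1}+\tfrac43h_i\ge\tfrac23(2^{i-j-1}+2)h_i .
\]

By (3.2), \(z_j(x)=h_jp_j(x)u_k(x)\prod_{j<i<k}(x-\lambda_i)\). Using (3.4) and \(L_i\le\frac73h_i\), we obtain

\[
L|u_k(x)|\le50\cdot\tfrac73\,\pi_{k-j-1}|z_j(x)|,\qquad
\pi_d:=\prod_{l=0}^{d-1}\frac{7}{2(2^l+2)} .
\]

Now square and sum over the eigenvalues, grouping them by their index \(j\). Lemma 3.1(a) gives \(\|z_j\|\le\|y_k\|\) for \(j<k\). Thus, by (A.2),

\[
L^2\|u_k\|^2\le50^2\Bigl(1+\tfrac{49}9\sum_{d\ge0}\pi_d^2\Bigr)\|y_k\|^2\le250^2\|y_k\|^2 .
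\]

Together with (3.3), this proves the lemma. □

**Theorem 3.1.** *For every \(T\), the QR iterates with the bisection shift satisfy*

\[
h_k\le2^{-k}\beta_{n-1}^{(0)},\qquad \beta_{n-1}^{(k)}\le2^{9-k}\beta_{n-1}^{(0)}. \tag{3.5}
\]

*If the iteration does not stop, then \(\beta_{n-1}^{(k+1)}=O\bigl((\beta_{n-1}^{(k)})^3\bigr)\), with a constant depending on \(T\).*

**Proof.** Since \(h_0=\beta_{n-1}^{(0)}\), the first inequality follows from Lemma 3.1(a). By (2.3) and Lemma 3.2, \(\beta_{n-1}^{(k+1)}\le250h_k\). This also holds when \(\lambda_k\) is an eigenvalue, and it gives the second inequality.

Suppose that the iteration does not stop. By Lemma 3.1(b), \(\lambda_k\) has a limit \(\lambda_*\), which is an eigenvalue because \(h_k\to0\). Let \(v_*\) be a unit eigenvector for this simple eigenvalue, and let \(t(v)\) be the tangent of the acute angle between the lines through \(v\) and \(v_*\). Expansion in eigenvectors shows that, as \(t(v)\to0\),

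\[
a(v)-\lambda_*=O(t(v)^2),\qquad r(v)=O(t(v)),\qquad t(v)=O(r(v)). \tag{3.6}
\]

Both \(\|(T-\lambda_kI)y_k\|/\|y_k\|\) and \(\|(T-\lambda_kI)u_{k+1}\|/\|u_{k+1}\|\) tend to zero, the latter by Lemma 3.2. Hence \(t(y_k)\to0\) and \(t(u_k)\to0\). By (3.6), \(\lambda_k-\lambda_*=O(h_k^2)\), so

\[
\frac{\|z_k\|}{\|y_k\|}\ge\frac{h_k}{|\lambda_k-\lambda_*|}\,\frac{|v_*^Ty_k|}{\|y_k\|}\longrightarrow\infty .
\]

There are thus only finitely many cutting steps. For large \(k\), the vector \(y_k\) is a multiple of \(p(T)u_k\) for a fixed polynomial \(p\), and \(p(\lambda_*)\ne0\) by Lemma 3.1(c). Consequently \(t(y_k)=O(t(u_k))\), and

\[
t(u_{k+1})=O\bigl(|\lambda_k-\lambda_*|\,t(u_k)\bigr)=O\bigl(t(u_k)^3\bigr).
\]

The cubic estimate follows from (2.3) and (3.6). □

**Remark 3.1.** The strategy can be run in the coordinates of the current iterate. By (3.2), \(\tilde y_k:=U_k^Ty_k\) is a multiple of \(p_k(T^{(k)})e_n\), so only its last \(k+1\) components can be nonzero. Moreover,

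\[
U_{k+1}^Ty_k=(Q^{(k)})^T\tilde y_k,\qquad U_{k+1}^Tz_k=h_k(R^{(k)})^{-T}\tilde y_k .
\]

Since \(Q^{(k)}\) is a product of plane rotations and \(R^{(k)}\) is banded, step \(k\) needs \(O(\min\{k+1,n\})\) operations beyond the QR step.

**Remark 3.2.** The bisection shift is 2-local. The last row of an iterate gives the first two moments of its spectral measure, and \(\rho_n^2=(\hat\alpha_n-\lambda)^2+\hat\beta_{n-1}^2\). By (2.4) and induction, the last rows of \(T^{(0)},\dots,T^{(k)}\) and the earlier shifts determine the moments of the measure of \(T^{(k)}\) through order \(2k+2\). By (3.2), these moments determine the choice made in (3.1) at step \(k-1\), and then \(p_k\), \(\lambda_k\) and \(h_k\).

### 3.2. With an arbitrary local shift

We construct the matrix in response to the shifts, in the manner of a resisting oracle [10]. The construction alters a density by an oscillating factor without changing its moments, a device that goes back to Stieltjes [12]. Here the successive factors form a Riesz product.

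For \(\omega>0\), let \(S_\omega\) be the set of nonzero real-valued functions

\[
g(x)=\int\phi(t)e^{ixt}\,dt,\qquad \phi\in C_c^\infty(-\omega,\omega).
\]

These functions decrease rapidly, and \(S_\omega\) is closed under multiplication by nonzero real polynomials. Norms of functions are taken in \(L^2(\mathbb R)\).

**Lemma 3.3.** *Let \(g\in S_\omega\) and let \(\lambda\) be real.*

(a) *\(\|(x-\lambda)g\|\ge\dfrac{\pi}{2\omega}\|g\|\).*

(b) *The function \(\tilde g(x):=\sqrt2\,\dfrac{\sin(\omega(x-\lambda))}{x-\lambda}\,g(x)\) belongs to \(S_{2\omega}\), and the densities \((x-\lambda)^2\tilde g^2\) and \(g^2\) have the same moments.*

**Proof.** By Plancherel's theorem, (a) is Wirtinger's inequality \(\|\psi'\|\ge\frac{\pi}{2\omega}\|\psi\|\) for \(\psi(t)=\phi(t)e^{i\lambda t}\), which vanishes at \(\pm\omega\).

For (b), note that

\[
\frac{\sin(\omega(x-\lambda))}{x-\lambda}=\frac12\int_{-\omega}^{\omega}e^{-i\lambda t}e^{ixt}\,dt .
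\]

Multiplication by this function convolves \(\phi\) with a function supported in \([-\omega,\omega]\), so \(\tilde g\in S_{2\omega}\). Next,

\[
(x-\lambda)^2\tilde g^2=g^2-g^2\cos(2\omega(x-\lambda)).
\]

For every polynomial \(P\), the Fourier transform of \(Pg^2\) is supported in \((-2\omega,2\omega)\). Therefore \(\int Pg^2\cos(2\omega(x-\lambda))\,dx=0\). □

**Theorem 3.2.** *Fix an \(m\)-local strategy, an integer \(K\ge1\) and an order \(n\ge m+K+1\).*

(a) *For every \(\eta>0\) there is a matrix \(T\) of order \(n\) with \(\beta_{n-1}^{(0)}\le1+\eta\) such that*

\[
\|(T^{(k)}-sI)y\|\ge2^{-k}\|y\|\qquad(0\le k\le K) \tag{3.7}
\]

*for every real \(s\) and every \(y\) supported on the last \(m\) coordinates. In particular, \(\beta_{n-1}^{(k)}\ge2^{-k}\) for \(k\le K\).*

(b) *There is also a matrix \(T\) of order \(n\) satisfying (3.7) and \(\|T\|\le C_0n^4\), where \(C_0\) is an absolute constant.*

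**Proof.** Put \(\omega_k:=2^{k-1}\pi\), and take any \(g_0\in S_{\omega_0}\). Suppose that \(g_0,\dots,g_k\) have been defined, and write \(\mu_i:=g_i^2\,dx\). Let \(\lambda_k\) be the shift that the strategy assigns to the submatrices \(J_m(\mu_0),\dots,J_m(\mu_k)\), and set

\[
g_{k+1}(x):=\sqrt2\,\frac{\sin(\omega_k(x-\lambda_k))}{x-\lambda_k}\,g_k(x). \tag{3.8}
\]

By Lemma 3.3(b), \(g_k\in S_{\omega_k}\) for all \(k\), and Lemma 2.1 applies. On the resulting matrix \(T\), the strategy chooses exactly the shifts \(\lambda_0,\dots,\lambda_{K-1}\), by induction on \(k\).

A nonzero vector supported on the last \(m\) coordinates has the form \(y=P(T^{(k)})e_n\) with \(\deg P<m\). Lemmas 2.1(b) and 3.3(a) give

\[
\frac{\|(T^{(k)}-sI)y\|}{\|y\|}=\frac{\|(x-s)Pg_k\|}{\|Pg_k\|}\ge\frac{\pi}{2\omega_k}=2^{-k}.
\]

This proves (3.7). It remains to choose \(g_0\).

(a) We have \(\beta_{n-1}^{(0)}\le\|xg_0\|/\|g_0\|=\|\phi'\|/\|\phi\|\). Choose a real even \(\phi\in C_c^\infty(-\pi/2,\pi/2)\) close to \(\cos t\) in \(H_0^1(-\pi/2,\pi/2)\). The quotient is then at most \(1+\eta\).

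(b) Take

\[
g_0(x):=\prod_{j\ge1}\frac{\sin(x/(2j^2))}{x/(2j^2)} .
\]

This is the Fourier transform of a convolution of uniform distributions, supported in \(|t|\le\pi^2/12<\pi/2\). Each factor has modulus at most 1, and at most \(\frac12\) if \(j\le\sqrt{|x|}/2\). Thus \(|g_0(x)|\le2^{1-\sqrt{|x|}/2}\). The convolution therefore has a smooth density, and \(g_0\in S_{\omega_0}\). Also \(g_0>0\) on \([-1,1]\).

Let \(P(x)=\prod_i(x-\xi_i)\) be a real monic polynomial of degree less than \(n\), and put

\[
g:=Pg_K,\qquad \Lambda:=\prod_i(1+|\xi_i|)\Big/\prod_{k<K}(1+|\lambda_k|).
\]

Below, \(c\) denotes absolute constants, not always the same. We have

\[
|x-\xi_i|\le(1+|x|)(1+|\xi_i|),\qquad
\left|\frac{\sin(\omega_k(x-\lambda_k))}{x-\lambda_k}\right|\le\frac{2\omega_k}{1+|x-\lambda_k|}\le\frac{2\omega_k(1+|x|)}{1+|\lambda_k|}.
\]

Since \(K<n\), these bounds and (3.8) give

\[
|g(x)|\le\Lambda e^{cn^2}(1+|x|)^{2n}2^{-\sqrt{|x|}/2}. \tag{3.9}
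\]

To bound \(\|g\|\) from below, we average \(\log|g|\) over \([-1,1]\), one factor at a time.

- The mean of \(\log|x-\xi|\) is at least \(\log(1+|\xi|)-c\) for every complex \(\xi\). Indeed, the mean minus \(\log(1+|\xi|)\) is continuous in \(\xi\) and tends to zero at infinity.
- The mean of \(\log|\sin(\omega_k(x-\lambda_k))|\) is \(-\log2\), because the interval consists of whole periods.
- We have \(|x-\lambda_k|\le1+|\lambda_k|\) on the interval.

Jensen's inequality now gives \(\|g\|\ge\Lambda e^{-cn}\). Combine this with (3.9) and \(\log(1+|x|)\le4|x|^{1/4}\). For a sufficiently large absolute constant \(C_1\),

\[
|g(x)|\le2^{-\sqrt{|x|}/4}\|g\|\qquad\text{whenever } |x|\ge C_1n^4 .
\]

Hence \(\|xg\|\le(C_1n^4+c)\|g\|\). As \(P\) was arbitrary, \(\|J_n(\mu_K)\|\le C_1n^4+c\), and Lemma 2.1(a) completes the proof. □

**Corollary 3.1.** *The smallest convergence factor of a local strategy is \(1/2\), and the bisection shift attains it. For \(0<\varepsilon<1\), this shift reaches \(\beta_{n-1}^{(k)}\le\varepsilon\|T\|\) within \(\lceil\log_2(1/\varepsilon)\rceil+9\) steps on every \(T\). For fixed \(m\) and \(\varepsilon\to0\), every \(m\)-local strategy needs at least*

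\[
\log_2(1/\varepsilon)-4\log_2\log_2(1/\varepsilon)-O(1)
\]

*steps on some matrix of order \(O(\log(1/\varepsilon))\).*

**Proof.** The first assertion follows from Theorem 3.1, Remark 3.2 and Theorem 3.2(a). The second follows from (3.5), since \(\beta_{n-1}^{(0)}\le\|T\|\). For the third, use Theorem 3.2(b) with \(n=m+K+1\), where \(K\) is the largest integer such that \(2^{-K}>\varepsilon C_0(m+K+1)^4\). □

**Remark 3.3.** The first inequality in (3.5) is sharp even in its constant. The bisection shift supplies a vector in the last \(k+1\) coordinates of \(T^{(k)}\) whose residual is at most \(2^{-k}\beta_{n-1}^{(0)}\). By Theorem 3.2(a), with \(m\) enlarged if necessary, no local strategy can guarantee a smaller multiple of \(\beta_{n-1}^{(0)}\) for such a vector, for any \(k\).

### 3.3. With the Wilkinson and mixed shifts

We first improve the upper bound for the W-shift. The argument follows [4,13], with \(\beta_{n-2}\beta_{n-1}^2\) replaced by

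\[
V:=\beta_{n-2}^2\beta_{n-1}^5 .
\]

**Lemma 3.4.** *One QR step with the W-shift satisfies*

\[
\hat V\le0.813^7\,V,\qquad \hat V\le\beta_{n-1}^7,\qquad \hat\beta_{n-1}^7\le V .
\]

**Proof.** Let \(v:=Qe_n\), and put \(c_1:=|v_n|\), \(c_2:=|v_{n-1}|\), \(c_3:=\sigma_{n-2}\sigma_{n-1}\). The factorization of \(Q\) into plane rotations [13, §2.1] gives

\[
c_1^2+c_2^2+c_3^2=1,\qquad \sigma_{n-1}^2=c_2^2+c_3^2,\qquad |v_{n-2}|\le c_3 .
\]

Put \(\kappa:=(\alpha_n-\lambda)/\beta_{n-1}\), so that \(|\kappa|\le1\). The last row of (2.2) reads \(\rho_n=\beta_{n-1}(\kappa v_n+v_{n-1})\). Multiplying the preceding row by \(\kappa\) and using (1.4), we get \(\rho_n=-\kappa\beta_{n-2}v_{n-2}\). Hence

\[
\rho_n\le(c_1+c_2)\beta_{n-1},\qquad \rho_n\le c_3\beta_{n-2}.
\]

By (1.2), \(\hat V=\sigma_{n-1}c_3^2\beta_{n-1}^2\rho_n^5\) and \(\hat\beta_{n-1}\le\rho_n\). Therefore

\[
\hat V\le\sigma_{n-1}(c_1+c_2)^3c_3^4\,V,\qquad
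\hat V\le(c_1+c_2)^5c_3^2\,\beta_{n-1}^7,\qquad
\hat\beta_{n-1}^7\le(c_1+c_2)^5c_3^2\,V .
\]

Now apply (A.3) and (A.4). □

**Theorem 3.3.** *For every \(T\), the QR iterates with the W-shift satisfy \(\beta_{n-1}^{(k)}\le0.813^{\,k-2}\beta_{n-1}^{(0)}\) for \(k\ge2\).*

**Proof.** By Lemma 3.4,

\[
(\beta_{n-1}^{(k)})^7\le V^{(k-1)}\le0.813^{7(k-2)}V^{(1)}\le0.813^{7(k-2)}(\beta_{n-1}^{(0)})^7. \qquad\square
\]

No refinement of this analysis can reach the factor \(1/2\).

**Theorem 3.4.** *Let \(K\ge1\).*

(a) *There is a matrix \(T\) of order \(K+4\), with \(\|T\|\le64\beta_{n-1}^{(0)}\), whose iterates with the W-shift satisfy*

\[
\beta_{n-1}^{(k)}=q^k\beta_{n-1}^{(0)}\quad(0\le k\le K),\qquad q=2/3 .
\]

(b) *For every \(\theta>0\), the same statement holds for the mixed shift, with either \(q=2/3\) or \(q=0.505\).*

**Proof.** For \(0<q<1\), consider

\[
\mu:=w_*\delta_0+\sum_{j\ge0}w_j\delta_{x_j},\qquad x_j:=q^{-j-1},\qquad w_j:=w_0\prod_{i=1}^j(q^{-i}-1)^{-2}.
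\]

Choose \(w_0\) so that \(\sum_jw_jx_j=1\). The mass \(w_*>0\) will be chosen below. All moments \(M_i\) of \(\mu\) are finite, and \(M_1=1\).

Let \(\mu_k\) be the image of \(\mu\) under \(x\mapsto q^kx\). Comparing atoms gives \((x-1)^2\mu_1=\mu\), and hence \((x-q^k)^2\mu_{k+1}=q^{2k}\mu_k\). Lemma 2.1, with \(m=3\) and \(\lambda_k=q^k\), gives a matrix of order \(n=K+4\) whose iterates have the trailing submatrices \(q^kJ_3(\mu)\). The strategies under consideration commute with scaling. It therefore suffices to make them choose the shift 1 at \(J_3(\mu)\), and to bound \(\|T\|\).

The identity \((x-1)^2\mu_1=\mu\) gives \(M_i=q^i(M_i-2qM_{i+1}+q^2M_{i+2})\). Thus

\[
M_2=\frac2q,\qquad M_3=\frac{1+3q}{q^3},\qquad M_4=\frac{2+2q+4q^2}{q^5}.
\]

The Hankel determinants \(H_l:=\det(M_{i+j})_{0\le i,j<l}\) are

\[
H_2=\frac{2M_0-q}{q},\qquad H_3=\frac{(1-q)\bigl((3+q)M_0-2q\bigr)}{q^6},
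\]

and the elements we need are given by

\[
\alpha_n=\frac1{M_0},\quad
\alpha_{n-1}=\frac{M_3-2\alpha_nM_2+\alpha_n^2}{M_2-\alpha_n},\quad
\beta_{n-1}^2=\frac{H_2}{M_0^2},\quad
\frac{\beta_{n-2}^2}{\beta_{n-1}^2}=\frac{M_0^3H_3}{H_2^3}. \tag{3.10}
\]

*First example.* Take \(q=2/3\) and \(M_0=25/57\). The condition \(w_*>0\) is equivalent to \(\sum_jw_j(x_j-2.28)>0\). The first three terms sum to \(w_0(-0.78-0.12+2.8032)>0\), and all later terms are positive. From (3.10),

\[
\alpha_n-1=\frac{32}{25},\qquad \alpha_{n-1}-1=\frac{513}{400},\qquad \beta_{n-1}^2=\frac{1026}{625}=\frac{32}{25}\cdot\frac{513}{400}.
\]

Since \(32/25<513/400\), the W-shift is 1. Moreover,

\[
\beta_{n-2}^2/\beta_{n-1}^2=(25/12)^3\cdot47/152<2.8,
\]

so the mixed shift is also 1 when \(\theta^2\le1/2.8\).

*Second example.* Take \(q=0.505\) and \(M_0=1\). Then \(w_*>0\), because every \(x_j>1\). Now \(\alpha_n=1\) and

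\[
\frac{\beta_{n-2}^2}{\beta_{n-1}^2}=\frac{(1-q)(3-q)}{q^3(2-q)^3}>2.8 .
\]

When \(\theta^2>1/2.8\), the mixed strategy therefore takes the R-shift, which is 1.

*The norm.* The measure \(\mu\) is supported on \([0,\infty)\), and the Cauchy–Schwarz inequality gives

\[
\frac{\int xP^2\,d\mu}{\int P^2\,d\mu}\le\frac{\int x^2P^2\,d\mu}{\int xP^2\,d\mu}
\]

for every nonzero real polynomial \(P\). Hence \(\|J_n(\mu)\|\le\|J_n(x\mu)\|\). The image of \(x\mu\) under \(x\mapsto qx\) has masses proportional to \(q^{j^2}\prod_{i=1}^j(1-q^i)^{-2}\) at the points \(q^{-j}\). This is the Al-Salam–Carlitz II measure with parameter 1. Its Jacobi matrix has diagonal elements \(2q^{-j}\), \(j\ge0\), and squared off-diagonal elements \(q^{1-2j}(1-q^j)\), \(j\ge1\) [8, §14.25]. Gershgorin's theorem gives \(\|J_n(\mu)\|\le4q^{-n}\), so

\[
\|T\|\le4q^{K-n}+1=4q^{-4}+1<64 .
\]

In both examples \(\beta_{n-1}^{(0)}>1\). □

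**Remark 3.4.** By Theorem 3.4(a), the W-shift can need \(1.70\log_2(1/\varepsilon)-O(1)\) steps to reach \(\beta_{n-1}\le\varepsilon\|T\|\), whereas the bisection shift never needs more than \(\log_2(1/\varepsilon)+10\). This is a worst-case comparison in which the order of the matrix grows with the number of steps. We make no claim about typical matrices or rounding errors. The exact factor of the W-shift within \([2/3,\,0.813]\) is left open.

## Appendix A. Numerical bounds

For Lemma 3.2, the first six factors of the following product multiply to less than \(45.85\). Since \(\sum_{l\ge7}5/(2^l-1)\le10/127\),

\[
\prod_{l\ge1}\frac{2^l+4}{2^l-1}<45.85\,e^{10/127}<50. \tag{A.1}
\]

The numbers \(\pi_0,\dots,\pi_3\) are \(1,\ 7/6,\ 49/48,\ 343/576\), and \(\pi_{d+1}\le\frac7{20}\pi_d\) for \(d\ge3\). Thus

\[
\sum_{d\ge0}\pi_d^2<1+1.37+1.05+0.41<4. \tag{A.2}
\]

For Lemma 3.4, let \(c_1,c_2,c_3\ge0\) with \(c_1^2+c_2^2+c_3^2=1\). The Cauchy–Schwarz inequality gives \(\frac{216}{59}(c_1+c_2)^2\le8c_1^2+\frac{27}4c_2^2\), and therefore

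\[
\tfrac54(c_2^2+c_3^2)+3\cdot\tfrac{72}{59}(c_1+c_2)^2+4\cdot\tfrac{27}{16}c_3^2\le8 .
\]

Regard the left side as a sum of eight terms. The inequality of arithmetic and geometric means yields

\[
(c_2^2+c_3^2)(c_1+c_2)^6c_3^8\le\tfrac45\bigl(\tfrac{59}{72}\bigr)^3\bigl(\tfrac{16}{27}\bigr)^4<0.0543<0.813^{14}. \tag{A.3}
\]

Finally, maximizing over \(c_3^2\), we have

\[
(c_1+c_2)^5c_3^2\le\bigl(2(1-c_3^2)\bigr)^{5/2}c_3^2\le\tfrac27\bigl(\tfrac{10}7\bigr)^{5/2}<1. \tag{A.4}
\]

## References

[1] K. Aishima, T. Matsuo, M. Sugihara, A complete analysis of convergence rate of the tridiagonal QR algorithm with Wilkinson's shift, Report METR 2013-26, University of Tokyo, 2013.

[2] J. Banks, J. Garza-Vargas, N. Srivastava, Global convergence of Hessenberg shifted QR I: Exact arithmetic, arXiv:2111.07976.

[3] T.J. Dekker, J.F. Traub, The shifted QR algorithm for Hermitian matrices, Linear Algebra Appl. 4 (1971) 137–154.

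[4] W. Hoffmann, B.N. Parlett, A new proof of global convergence for the tridiagonal QL algorithm, SIAM J. Numer. Anal. 15 (1978) 929–937.

[5] E. Jiang, Z. Zhang, A new shift of the QL algorithm for irreducible symmetric tridiagonal matrices, Linear Algebra Appl. 65 (1985) 261–272.

[6] J. Kautsky, G.H. Golub, On the calculation of Jacobi matrices, Linear Algebra Appl. 52/53 (1983) 439–455.

[7] A.V. Knyazev, Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms and Error Estimates, 1986 (in Russian); English translation, arXiv:2612.00465.

[8] R. Koekoek, P.A. Lesky, R.F. Swarttouw, Hypergeometric Orthogonal Polynomials and Their q-Analogues, Springer, Berlin, 2010.

[9] R.S. Leite, N.C. Saldanha, C. Tomei, The asymptotics of Wilkinson's shift: loss of cubic convergence, Found. Comput. Math. 10 (2010) 15–36.

[10] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

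[11] B.N. Parlett, The Symmetric Eigenvalue Problem, SIAM, Philadelphia, 1998.

[12] T.J. Stieltjes, Recherches sur les fractions continues, Ann. Fac. Sci. Toulouse 8 (1894) J1–J122.

[13] T.-L. Wang, Convergence of the tridiagonal QR algorithm, Linear Algebra Appl. 322 (2001) 1–17.

[14] J.H. Wilkinson, Global convergence of tridiagonal QR algorithm with origin shifts, Linear Algebra Appl. 1 (1968) 409–420.
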